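# On the equality of topological entropy and restoration entropy beyond uniform hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological entropy and restoration entropy are the critical data rates for ordinary and for robust state estimation. For mixing Anosov diffeomorphisms, their equality is known to force all invariant measures to have the same sum of positive Lyapunov exponents. We prove this for every volume-preserving $C^\infty$-diffeomorphism of a closed connected manifold, of any dimension, whose entropy-maximizing measures have no zero exponents. Neither transitivity nor domination is assumed. Equality then also implies that the volume is the only entropy-maximizing measure, and that it is Bernoulli and exponentially mixing. For dissipative $C^\infty$-diffeomorphisms in which all measures attaining the restoration entropy are hyperbolic, we show that equality at a positive value requires a uniformly hyperbolic attractor. Examples show that the assumptions on the volume and on the exponents cannot be dropped.

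## 1. Introduction

An observer that tracks a dynamical system through a digital channel needs a certain data rate. If the estimation error only has to stay small, the critical rate is the topological entropy $h_{\rm top}$ [22]. If the error has to stay proportional to the initial error, it is the restoration entropy $h_{\rm res}\ge h_{\rm top}$ of Matveev and Pogromsky [14,15]. This paper asks for which systems the more robust objective comes at no extra cost.

Kawan [11] studied this question for mixing Anosov diffeomorphisms. He showed that $h_{\rm top}=h_{\rm res}$ makes the entropy-maximizing measure an SRB measure, and makes the sum of the positive Lyapunov exponents the same for all invariant measures. Micena, Moore, Rodriguez Hertz and Ures [16] obtained a related statement, on the support of the entropy-maximizing measure, for partially hyperbolic diffeomorphisms of $\mathbb T^3$ isotopic to Anosov. Both works start from a continuous invariant splitting. Without one, it is not clear why the two entropies should say anything about orbits far from an entropy-maximizing measure. For instance, a chaotic region might coexist with a region of regular motion.

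Our main result, Theorem 1, shows that the rigidity is nevertheless global. Let $T$ be a volume-preserving $C^\infty$-diffeomorphism of a closed connected manifold, and assume that its ergodic entropy-maximizing measures have no zero exponents. Then $h_{\rm top}=h_{\rm res}$ holds if and only if the sum of the positive exponents is the same for all invariant measures. In that case, the volume is the only entropy-maximizing measure, and it is Bernoulli and exponentially mixing. The assumption on the exponents holds automatically on surfaces if $h_{\rm top}>0$, and it holds in the two settings above (see [24] for the second). We assume nothing about the exponents of the other invariant measures.

Theorem 2 treats $C^\infty$-diffeomorphisms on a trapping region, with no invariant volume. Its assumption is that the measures maximizing the sum of the positive exponents are hyperbolic. Then $h_{\rm top}=h_{\rm res}>0$ requires a uniformly hyperbolic attractor. As a consequence, this equality never occurs for an area-contracting $C^\infty$-diffeomorphism of the plane, such as a dissipative Hénon map. We also construct a mixing dissipative surface diffeomorphism for which the conclusion of [11] on the exponents is false. Smoothness matters as well: by Buzzi, Crovisier and Fisher [6, Thms. 1 and 2], a $C^1$-generic conservative diffeomorphism that robustly lacks a dominated splitting has $h_{\rm top}=h_{\rm res}$ and no entropy-maximizing measure.

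The proof of Theorem 1 has two parts. First, we show that equality gives the Pesin constants of an entropy-maximizing measure finite moments of arbitrarily high order, at the price of a small hyperbolicity rate. This part uses Katok's closing argument [10], Pesin blocks of the kind constructed by Buzzi, Crovisier and Sarig [7], and a recurrence argument from ergodic optimization (see Morris [18], and [3] for cocycles over a hyperbolic base). Second, we show that high moments force the measure to spread over the whole manifold. This is in the spirit of the local ergodic theorem of Sinai and Chernov [23], but here no invariant cone field is available.

Section 2 lists the results that we quote. Section 3 recalls restoration entropy and expresses it through an additive cocycle. The theorems, their proofs and the examples are in Section 4, and Section 5 discusses what remains open.

## 2. Tools from smooth ergodic theory

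**Notation.** Logarithms are natural. The letters $C$ and $c$ denote positive constants that may change from line to line. We write $B_s(x)$ for a metric ball and $S_ng$ for the $n$-th Birkhoff sum of a function $g$. For a linear map $L$, put $\|L^\wedge\|:=\max_k\|\wedge^kL\|$.

Throughout, $M$ is a $d$-dimensional Riemannian manifold without boundary and $T:M\to M$ is a $C^\infty$-diffeomorphism. We fix a *trapping region* $K$, that is, a nonempty compact set with $K={\rm cl}\,{\rm int}K$ and $T(K)\subset{\rm int}K$. For closed $M$, this includes $K=M$. All entropies refer to $T_{|K}$. Let $X:=\bigcap_{n\ge0}T^n(K)$, and let $\mathcal M_T$ be the set of invariant probability measures on $X$. The results below are usually stated for closed manifolds. Those that we use when $K\neq M$ only involve a neighborhood of $X$.

### 2.1. Entropy of smooth maps

By Newhouse [19], the map $\nu\mapsto h_\nu(T)$ is upper semicontinuous. Hence there is an ergodic *entropy-maximizing measure*, one with $h_\nu(T)=h_{\rm top}(T)$. Almost all ergodic components of an entropy-maximizing measure are entropy-maximizing.

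Let $M$ be closed and $m$ a smooth volume. Write $B(x,n,\delta)$ for the set of $y$ with $d(T^ix,T^iy)<\delta$ for $0\le i<n$. For every $\gamma>0$ there are $\delta,C>0$ such that
$$\int_{B(x,n,\delta)}\|{\rm D}T^n(y)^\wedge\|\,{\rm d}m(y)\le Ce^{\gamma n}\quad\text{for all }x,n.\tag{1}$$
Indeed, Yomdin's theorem [25] gives this bound for the $k$-volume of $T^n(D\cap B(x,n,\delta))$, uniformly over any $C^\infty$-bounded family of $k$-discs $D$. One then integrates over the coordinate discs of finitely many charts, cf. [12].

We also use Misiurewicz's estimate [17]. Let $\sigma_n$ be probability measures such that $\frac1n\sum_{i<n}T^i_*\sigma_n\to\nu$ along a subsequence. If $\mathcal Q$ is a finite partition with $\nu$-null boundaries, then along this subsequence
$$h_\nu(T)\ge\limsup\frac1nH_{\sigma_n}\Big(\bigvee_{i<n}T^{-i}\mathcal Q\Big).\tag{2}$$

### 2.2. Additive cocycles

Let $g$ be integrable over a probability-preserving system. If $g\ge0$, the *maximal inequality* says that $\{\sup_n\frac1nS_ng>1\}$ has measure at most $\int g$.

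If the system is ergodic and $\int g=0$, *Atkinson's theorem* [1] applies. It says that almost every point of a measurable set $A$ returns to $A$ at infinitely many times $n$ with $|S_ng|<1$.

### 2.3. Lyapunov exponents and SRB measures

Let $\Lambda(\nu)$ be the $\nu$-integral of the sum of the positive Lyapunov exponents, counted with multiplicity. Let $E^u_x$ be the sum of the corresponding Oseledets spaces. A measure is *hyperbolic* if it has no zero exponent.

Ruelle's inequality [21] reads $h_\nu(T)\le\Lambda(\nu)$. By Ledrappier and Young [13], an ergodic $\mu$ with $\Lambda(\mu)>0$ gives equality if and only if it is an SRB measure. Such a measure admits increasingly coarse measurable partitions $\eta_j$ into pieces of unstable manifolds, with two properties. First, for almost every $y$, the atoms $\eta_j(y)$ eventually contain any given compact subset of $W^u(y)$. Second, the conditional measures have positive densities $\varrho$ with respect to the leaf volume $m^u$, and
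$$\frac{\varrho(z)}{\varrho(y)}=\prod_{n\ge1}\frac{|\det{\rm D}T(T^{-n}y)_{|E^u}|}{|\det{\rm D}T(T^{-n}z)_{|E^u}|}.\tag{3}$$

The following facts from Pesin theory can be found in [2].

- The holonomy $\pi$ along local stable manifolds of Lyapunov regular points without zero exponents, between two smooth transversals $\Sigma$ and $\Sigma'$, is absolutely continuous. Its Jacobian at $z$ is
$$\lim_{n\to\infty}\frac{|\det{\rm D}T^n(z)_{|T_z\Sigma}|}{|\det{\rm D}T^n(\pi z)_{|T_{\pi z}\Sigma'}|}.\tag{4}$$
- The *basin* of $\mu$ is the set of points whose forward empirical measures converge to $\mu$. For an ergodic hyperbolic SRB measure, it has positive volume.
- An invariant smooth volume $m$ satisfies Pesin's formula $h_m(T)=\Lambda(m)$. If $m$ is hyperbolic and ergodic for all powers of $T$, it is Bernoulli.

A *hyperbolic attractor* is a transitive compact uniformly hyperbolic set of the form $\bigcap_{n\ge0}T^n(U)$, where $U$ is open, relatively compact and satisfies $T({\rm cl}\,U)\subset U$. It carries a measure with $h_\mu(T)=\Lambda(\mu)$, see [5].

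### 2.4. Strong positive recurrence

A $(\chi,\varepsilon)$-*Pesin block* is a set along whose orbits there is a splitting $E^s\oplus E^u$ such that, for one constant $C$,
$$\|{\rm D}T^n_{|E^s(T^jx)}\|,\ \|{\rm D}T^{-n}_{|E^u(T^jx)}\|\le Ce^{-\chi n+\varepsilon|j|}$$
for all its points $x$, all $j\in\mathbb Z$ and all $n\ge0$.

A diffeomorphism of a closed manifold is *strongly positively recurrent* if there is $\chi>0$ with the following property. For each $\varepsilon>0$, some $(\chi,\varepsilon)$-Pesin block has measure bounded away from zero for all ergodic measures whose entropy is close enough to $h_{\rm top}$. In this case, a mixing entropy-maximizing measure has exponential decay of correlations for Hölder functions [7, Prop. 1.5 and Thm. E]. We use this only for the last assertion of Theorem 1.

## 3. Restoration entropy and volume growth

Let $p(n,x,\varepsilon)$ be the least number of $\varepsilon$-balls that cover $T^n(B_\varepsilon(x)\cap K)$. The restoration entropy is
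$$H:=h_{\rm res}(T)=\lim_{n\to\infty}\frac1n\limsup_{\varepsilon\downarrow0}\sup_x\log p(n,x,\varepsilon).$$
It is the infimum of the channel capacities at which an observer can keep its error below a fixed multiple of any small initial error. By [15] and [11, Secs. 3 and 4],
$$H=\lim_{n\to\infty}\frac1n\max_{x\in K}\log\|{\rm D}T^n(x)^\wedge\|=\max_{\nu\in\mathcal M_T}\Lambda(\nu).\tag{5}$$
In particular, there is a nondecreasing sequence $0\le\omega(n)=o(n)$ such that $\|{\rm D}T^n(x)^\wedge\|\le e^{nH+\omega(n)}$ on $K$.

Let $\hat X$ be the compact space of pairs $\xi=(x,F)$, where $x\in X$ and $F\subset T_xM$ is a subspace of any dimension. It lies in the union of the Grassmann bundles of $M$, on which we fix Riemannian metrics. Put $\hat T(x,F):=(Tx,{\rm D}T(x)F)$ and
$$\varphi(x,F):=\log|\det{\rm D}T(x)_{|F}|-H,$$
$$a_n(x,F):=\max\big\{\|({\rm D}T^n(x)_{|F})^{-1}\|,\ \|{\rm D}T^n(x)_{/F}\|\big\}.$$
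Here ${\rm D}T^n(x)_{/F}$ is the map induced on $T_xM/F$. The function $\varphi$ is Lipschitz, and $\log a_n$ is a continuous subadditive cocycle. We have
$$S_n\varphi\le\omega(n)\quad\text{and}\quad a_n\le e^{\omega(n)-S_n\varphi}.\tag{6}$$
To see the second inequality, let $L={\rm D}T^n(x)$, $k=\dim F$ and $J=|\det L_{|F}|$. Then $J\|(L_{|F})^{-1}\|\le\|\wedge^{k-1}L\|$ and $J\|L_{/F}\|\le\|\wedge^{k+1}L\|$.

By (6), every $\hat T$-invariant probability measure satisfies $\int\varphi\le0$. The *unstable lift* of an ergodic $\nu\in\mathcal M_T$ is its image $\hat\nu$ under $x\mapsto(x,E^u_x)$. It satisfies $\int\varphi\,{\rm d}\hat\nu=\Lambda(\nu)-H$.

## 4. Results

We begin with three lemmas that serve both theorems. Three further lemmas then lead to the main result.

### 4.1. Regular points

Let $\ell\ge1$ and $0<\varepsilon\le\chi/1000$. Call $\xi\in\hat X$ *$(\ell,\chi,\varepsilon)$-regular* if
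$$a_n(\hat T^j\xi)\le\ell e^{-\chi n+\varepsilon|j|}\quad\text{for all }j\in\mathbb Z,\ n\ge0.$$
Then $\hat T^j\xi=(x_j,F_j)$ is regular with constant $\ell_j:=\ell e^{\varepsilon|j|}$.

We recall the construction of Lyapunov charts, because we need all losses to be powers of $\ell$ *with exponents independent of $\chi$*. The constants $C,c$ may depend on $\chi$.

With respect to $F_j\oplus F_j^\perp$, write ${\rm D}T(x_j)=\begin{pmatrix}A_j&B_j\\0&D_j\end{pmatrix}$, and put
$$\Gamma_j:=-\sum_{n\ge0}(A_{j+n}\cdots A_j)^{-1}B_{j+n}D_{j+n-1}\cdots D_j.$$
Then $\|\Gamma_j\|\le C\ell_j^2$ and $A_j\Gamma_j+B_j=\Gamma_{j+1}D_j$. So the graphs $E^s_j$ of the maps $\Gamma_j:F_j^\perp\to F_j$ are invariant complements of the $F_j$. For $v=v^u+v^s\in F_j\oplus E^s_j$, we obtain
$$|{\rm D}T^nv^s|,\ |{\rm D}T^{-n}v^u|\le C\ell_j^3e^{-(\chi-2\varepsilon)n}|v|.\tag{7}$$
Hence the Euclidean norm defined by
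$$|v|_j^2:=\sum_{n\ge0}e^{\chi n}\big(|{\rm D}T^nv^s|^2+|{\rm D}T^{-n}v^u|^2\big)$$
satisfies $|v|/2\le|v|_j\le C\ell_j^3|v|$. The splitting and the norm depend only on $\hat T^j\xi$ and $\chi$. By uniform convergence of the series, they are continuous on the set of $(\ell,\chi,\varepsilon)$-regular points.

Choose isometries $L_j:\mathbb R^k\times\mathbb R^{d-k}\to(F_j\oplus E^s_j,|\cdot|_j)$ that respect the splittings. Put $\Phi_j:=\exp_{x_j}\circ L_j$ and $G_j:=\Phi_{j+1}^{-1}\circ T\circ\Phi_j$. On a ball of fixed radius,
$${\rm D}G_j(0)={\rm diag}(U_j,V_j),\qquad\|U_j^{-1}\|,\|V_j\|\le e^{-\chi/2},\qquad{\rm Lip}({\rm D}G_j^{\pm1})\le C\ell_j^3.\tag{8}$$
The *slope* of a $k$-plane in a chart is the norm of the linear map $\mathbb R^k\to\mathbb R^{d-k}$ of which it is the graph.

**Lemma 1.** *There is an absolute constant $q\ge2$ such that every $(\ell,\chi,\varepsilon)$-regular point $\xi=(x,F)$ has local manifolds $W^u_{\rm loc}(x)$ and $W^s_{\rm loc}(x)$ with the following properties.*

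(a) *In normal coordinates at $x$, they are graphs over the balls of radius $c\ell^{-q}$ in $F$ and $F^\perp$, respectively. The derivatives of the graphing maps are $C\ell^q$-Lipschitz, and equal $0$ and $\Gamma_0$ at the origin.*

(b) *If $z\in W^u_{\rm loc}(x)$ and $\zeta=(z,T_zW^u_{\rm loc}(x))$, then $\sum_{n\ge0}d(\hat T^{-n}\zeta,\hat T^{-n}\xi)\le C\ell^qd(z,x)$.*

(c) *If $z\in W^s_{\rm loc}(x)$, $\zeta=(z,F')$ and $d(\zeta,\xi)\le c\ell^{-q}$, then $\sum_{n\ge0}d(\hat T^n\zeta,\hat T^n\xi)\le C\ell^qd(\zeta,\xi)$.*

*Proof.* Apply the Hadamard–Perron theorem to the maps (8) on balls of radius $c\ell_j^{-3}$. It yields invariant graphs tangent to the two factors, with $C\ell_j^3$-Lipschitz derivatives. Orbits $(z_n)$ on these graphs satisfy $|z_n|\le Ce^{-\chi|n|/4}|z_0|$ in the appropriate time direction.

In (b), the plane at time $-n$ has slope at most $C\ell_n^3|z_{-n}|$. In (c), the slopes $s_n$ of the images of $F'$ satisfy
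$$s_{n+1}\le e^{-\chi/2}s_n+C\ell_n^3|z_n|,$$
so that $s_n\le Ce^{-\chi n/5}(s_0+\ell^3|z_0|)$.

Passing between the initial chart and normal coordinates costs fixed powers of $\ell$. At time $n$, it costs a factor $C\ell_n^3$ in distances and slopes. The growth $e^{3\varepsilon|n|}$ of this factor is absorbed by the exponential decay. ∎

**Lemma 2.** *Let $P$ be a compact set of $(\ell,\chi,\varepsilon)$-regular points. Let $\hat\mu$ be ergodic, with $\hat\mu(P)>0$ and $\int\varphi\,{\rm d}\hat\mu=0$. Then $\varphi=u\circ\hat T-u$ almost everywhere, for a measurable function $u$ that is essentially bounded on $P$.*

*Proof.* Constants in this proof may depend on $\ell$. We first find $\delta,C_0>0$ such that
$$\xi,\hat T^n\xi\in P,\quad d(\xi,\hat T^n\xi)<\delta\quad\Longrightarrow\quad S_n\varphi(\xi)\le C_0.\tag{9}$$
Put $t_j:=\min\{j,n-j\}$. Since both endpoints are regular, (8) holds for $0\le j<n$ with $\ell e^{\varepsilon t_j}$ in place of $\ell_j$. By continuity on $P$, the charts can be chosen so that $\Phi_0^{-1}\circ\Phi_n$ tends to the identity in $C^1$ as $\delta\to0$. Replace $G_{n-1}$ by $\Phi_0^{-1}\circ\Phi_n\circ G_{n-1}$.

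Consider the equations $z_{j+1}=G_j(z_j)$, $j\in\mathbb Z/n$, on the set of sequences with $|z_j|\le\rho e^{-\chi t_j/4}$. Neighboring weights differ by a factor of at most $e^{\chi/4}$. Thus the linear part ${\rm diag}(U_j,V_j)$ is hyperbolic in the weighted supremum norm, uniformly in $n$. Choose $\rho$ small and then $\delta$ much smaller. The remainders then have Lipschitz constants $e_j\le C\rho e^{-\chi t_j/5}$, and the only constant term tends to zero with $\delta$. The contraction principle gives a solution.

This solution is a periodic orbit of $T$ close to $X\subset{\rm int}K$. By (5), the sum of its positive exponents is at most $H$. Along the orbit, $k$-planes of slope at most $1$ are mapped to such planes. Their volume, measured by projection to $\mathbb R^k$, is multiplied at step $j$ by $|\det U_j|(1+O(e_j))$. As $\sum e_j\le C$, we get
$$nH\ge\sum_{j<n}\log|\det U_j|-C\ge S_n\varphi(\xi)+nH-C_0.$$
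This proves (9).

Partition $P$ into finitely many sets of diameter less than $\delta$, and discard the null sets. Let $A$ be one of the pieces. Let $\xi\in A$ be typical, and suppose that $\hat T^n\xi\in A$. Atkinson's theorem gives $n'>n$ with $\hat T^{n'}\xi\in A$ and $|S_{n'}\varphi(\xi)|<1$. Applying (9) to the segments $[0,n]$ and $[n,n']$ yields
$$|S_n\varphi(\xi)|\le C_0+1.\tag{10}$$

Fix one piece $A_1$, and let $-u(\xi)$ be the upper limit of $S_n\varphi(\xi)$ over the times $n$ with $\hat T^n\xi\in A_1$. By ergodicity and (10), $u$ is finite almost everywhere. Clearly $u\circ\hat T-u=\varphi$. Each piece $A$ has a subset of positive measure on which $u$ is bounded, and almost every point of $A$ visits this subset. By (10), $u$ is essentially bounded on $A$. ∎

For $P\subset\hat X$, let $P_n$ denote the set of points of $P$ whose first return time to $P$ equals $n$.

**Lemma 3.** *Let $\mathcal C$ be a nonempty compact set of $\hat T$-invariant probability measures with $\int\varphi=0$. Assume that $\mathcal C$ contains almost all ergodic components of each of its members, and that its ergodic members project to hyperbolic measures. Then there is $\chi>0$ with the following property. For each $0<\varepsilon\le\chi/1000$, there are $\ell\ge1$, a compact set $P$ of $(\ell,\chi,\varepsilon)$-regular points and a continuous function $\psi\ge0$ such that:*

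(a) *$\int\psi\,{\rm d}\hat\nu<1/4$ for all $\hat\nu\in\mathcal C$;*

(b) *$\hat\nu(P)\ge1-2\int\psi\,{\rm d}\hat\nu$ for all invariant $\hat\nu$;*

(c) *$S_n\psi\ge(n-1)/2$ on $P_n$.*

*Proof.* Let $\hat\nu\in\mathcal C$ be ergodic, with projection $\nu$. The exponents of $\nu$ are those on the bundle $F$ together with those on the quotient. The exponents on $F$ add up to $H\ge\Lambda(\nu)$. Hence they include all the positive exponents and no negative one. Since there is no zero exponent,
$$\inf_n\frac1n\int\log a_n\,{\rm d}\hat\nu<0.$$
By ergodic decomposition, this holds on all of $\mathcal C$. The left-hand side is upper semicontinuous in $\hat\nu$, so it is at most $-2\chi$ on $\mathcal C$ for some $\chi>0$.

The functions $b_n:=\max\{0,\log a_n+2\chi n\}$ form a subadditive cocycle. By Kingman's theorem, $\frac1n\int b_n\,{\rm d}\hat\nu\to0$ for each $\hat\nu\in\mathcal C$. The convergence is monotone along the powers of $2$, hence uniform on $\mathcal C$ by Dini's theorem. So $\psi:=b_N/(\varepsilon N)$ satisfies (a) for a suitable $N$.

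Cut an orbit segment into blocks of length $N$, and average over the $N$ possible offsets. This gives $b_n\le\varepsilon S_n\psi+C$. Define
$$P:=\{\xi:\ S_n\psi(\xi)\le n\ \text{ and }\ S_n\psi(\hat T^{-n}\xi)\le n\ \text{ for all }n\ge1\}.$$
For $\xi\in P$, we have $S_n\psi(\hat T^j\xi)\le n+|j|$. Therefore $\log a_n(\hat T^j\xi)\le-\chi n+\varepsilon|j|+C$, and $\xi$ is regular. The maximal inequality gives (b).

Let $\xi\in P_n$ and $0<i<n$. Since $\hat T^i\xi\notin P$, the average of $\psi$ along the orbit exceeds $1$ on some time interval $[i,j)$ or $[j,i)$. As $\xi$ and $\hat T^n\xi$ lie in $P$, this remains true after intersecting the interval with $[0,n)$. Selecting disjoint intervals from left to right shows that at most $S_n\psi(\xi)$ indices $i$ are of the first kind. Selecting from right to left gives the same bound for the second kind. This proves (c). ∎

### 4.2. Volume-preserving systems

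In this subsection we work under the following assumption.

**(A)** *The manifold $M=K$ is closed and connected, $T$ preserves a probability measure $m$ with smooth positive density, and every ergodic entropy-maximizing measure is hyperbolic.*

In Lemmas 4–6, we also assume that $h_{\rm top}(T)=H$, and we fix an ergodic entropy-maximizing measure $\mu$. Its exponents are nonzero and add up to zero, so the number $k$ of positive ones satisfies $1\le k\le d-1$. From $H=h_\mu(T)\le\Lambda(\mu)\le H$, we see that $\mu$ is an SRB measure. Its basin $\mathcal B$ therefore has positive volume. The measure $m(\cdot\,|\mathcal B)$ is invariant, and almost all of its points equidistribute to $\mu$. Hence
$$\mu=m(\cdot\,|\mathcal B).$$
Let $\hat\mu$ be the unstable lift of $\mu$. We regard functions on $\hat X$ as functions of $x$ by evaluating them at $(x,E^u_x)$.

**Lemma 4.** *For every $p\ge1$, there are $C_p,c_p>0$ such that for all $n$,*
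$$\int e^{p|S_n\varphi|}\,{\rm d}\mu\le C_p\qquad\text{and}\qquad\int a_n^p\,{\rm d}\mu\le C_pe^{-c_pn}.$$

*Proof.* Let $\mathcal C$ consist of the invariant measures on $\hat X$ that satisfy $\int\varphi=0$ and project to entropy-maximizing measures. By Section 2.1, (6) and (A), Lemma 3 applies. We obtain $P$ and $\psi$, and $\hat\mu(P)>1/2$ because $\hat\mu\in\mathcal C$. Lemma 2 provides $u$. In particular, $|S_n\varphi|\le C$ almost everywhere on $P_n$, uniformly in $n$.

We claim that
$$\hat\mu(P_n)\le Ce^{-cn}.\tag{11}$$
Otherwise, $\hat\mu(P_n)=e^{-o(n)}$ along a subsequence. Put $\hat\sigma_n:=\hat\mu(\cdot\,|P_n)$, and let $\hat\nu$ be a limit of $\frac1n\sum_{i<n}\hat T^i_*\hat\sigma_n$ along a further subsequence. Then $\int\varphi\,{\rm d}\hat\nu=0$, and Lemma 3(c) gives $\int\psi\,{\rm d}\hat\nu\ge1/2$.

Let $\sigma_n$ and $\nu$ be the projections to $M$. Given $\gamma>0$, take $\delta$ from (1), and a partition $\mathcal Q$ with diameter less than $\delta$ and $\nu$-null boundaries. We have $\|{\rm D}T^n(x)^\wedge\|\ge e^{nH-C}$ for $\sigma_n$-almost every $x$, and $\sigma_n\le Cm/\hat\mu(P_n)$. By (1), each atom of $\bigvee_{i<n}T^{-i}\mathcal Q$ has $\sigma_n$-measure at most $e^{-n(H-\gamma)+o(n)}$. Now (2) gives $h_\nu(T)\ge H-\gamma$. Since $\gamma$ is arbitrary, $\hat\nu\in\mathcal C$. This contradicts Lemma 3(a) and proves (11).

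Almost every $\xi$ has the form $\hat T^i\xi_0$ with $\xi_0\in P_t$ and $0\le i<t$. We can compute $u(\xi)$ from either end of this excursion:
$$u(\xi)=u(\xi_0)+S_i\varphi(\xi_0)=u(\hat T^t\xi_0)-S_{t-i}\varphi(\xi).$$
By (6), $|u(\xi)|\le C+\omega(t)$. The points belonging to a given $t$ have measure $t\hat\mu(P_t)$. As $\omega(t)=o(t)$, it follows from (11) that $e^{|u|}$ has finite moments of all orders. Since $S_n\varphi=u\circ\hat T^n-u$, this gives the first assertion.

Regularity of $\xi_0$ gives $a_n(\xi)\le\ell e^{\varepsilon t-\chi n}$. By (11), there is thus a small $\theta\in(0,1)$ with $\int a_n^\theta\,{\rm d}\mu\le Ce^{-\theta\chi n}$. Using (6) and the first assertion, we conclude that
$$\int a_n^p\,{\rm d}\mu\le\Big(\int a_n^\theta\,{\rm d}\mu\Big)^{1/2}\Big(\int a_n^{2p-\theta}\,{\rm d}\mu\Big)^{1/2}\le C_pe^{-\theta\chi n/2+p\omega(n)}.$$
The right-hand side decays exponentially. ∎

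Fix $\alpha\in(0,1/4]$. For small $r>0$, put $\rho:=r^{1+\alpha}$, and consider the flat boxes
$$Q(y):=\exp_y\{v+w:\ v\in E^u_y,\ |v|\le r,\ w\perp E^u_y,\ |w|\le\rho\}.$$
The next lemma shows that most of these boxes lie almost entirely in the basin. Their flatness makes it unnecessary to compare the stable directions of different points.

**Lemma 5.** *For every sufficiently small $r$, there is a set $Y_r$ with $\mu(M\setminus Y_r)\le r^{2d}$ such that*
$$m(Q(y)\setminus\mathcal B)\le r^{\alpha/2}m(Q(y))\quad\text{for all }y\in Y_r.$$

*Proof.* *Step 1: most points have long local manifolds.* Let $\beta:=\alpha/(10q)$, with $q$ from Lemma 1, and choose $p$ with $\beta p\ge2d+2$. Put
$$\kappa:=\frac{c_p}{2p},\qquad\ell(x):=\sup_{j\in\mathbb Z,\,n\ge0}a_n(T^jx)\,e^{\kappa n-\kappa|j|/1000}.$$
Bounding the supremum of $p$-th powers by their sum, we see from Lemma 4 that $\ell\in L^p(\mu)$. Moreover, $(x,E^u_x)$ is $(\ell(x),\kappa,\kappa/1000)$-regular. This order of choices is possible because $q$ does not depend on $\kappa$.

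Put $L:=r^{-\beta}$, so that $L^2\le L^q=r^{-\alpha/10}$. Let $Z$ be the set of Lyapunov regular points of $\mathcal B$ that have the exponents of $\mu$ and satisfy $\ell\le L$. Then $\mu(M\setminus Z)\le Cr^{2d+2}$.

For $y\in Z$, let $D(y)$ be the part of $W^u_{\rm loc}(y)$ over the $r$-ball in $E^u_y$. By Lemma 1(a), this graph has slope $O(r^{1-\alpha/10})$. Its height is therefore less than $\rho$.

*Step 2: most discs $D(y)$ lie almost entirely in $Z$.* By (3) and Lemma 1(b), we have $\varrho(y)\le2\varrho(z)$ whenever $y\in Z$ and $z\in D(y)$ lie in the same atom $W$ of $\eta_j$. For fixed $z$, the points $y\in Z$ with $z\in D(y)$ lie within leaf distance $4r$ of any one of them. So they form a set of leaf volume at most $Cr^k$. Fubini's theorem gives
$$\int_{W\cap Z}m^u\big((D(y)\cap W)\setminus Z\big)\,\varrho(y)\,{\rm d}m^u(y)\le Cr^k\int_{W\setminus Z}\varrho\,{\rm d}m^u.$$
Integrating over the atoms and letting $j\to\infty$, we obtain
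$$\int_Zm^u(D(y)\setminus Z)\,{\rm d}\mu(y)\le Cr^k\mu(M\setminus Z)\le Cr^{k+2d+2}.$$
By Markov's inequality, the set
$$Y_r:=\{y\in Z:\ m^u(D(y)\setminus Z)\le r^{k+1}\}$$
satisfies $\mu(M\setminus Y_r)\le Cr^{2d+1}\le r^{2d}$.

*Step 3: stable manifolds fill the box.* Let $y\in Y_r$ and $F:=E^u_y$, and use normal coordinates at $y$. For $z\in D(y)\cap Z$, the space $E^u_z=T_zD(y)$ makes an angle $O(r^{1-\alpha/10})$ with $F$. Within distance $r$ of $z$, the tangent spaces of $W^s_{\rm loc}(z)$ make an angle at least $cL^{-2}$ with $E^u_z$, and hence also with $F$. Since $L^2\rho=o(r)$, the manifold $W^s_{\rm loc}(z)$ contains a $CL^2$-Lipschitz graph through $z$ over the ball $\{|w|<2\rho\}\subset F^\perp$.

Two of these graphs that meet must coincide, because they are open pieces of one injectively immersed stable manifold over the same connected domain. Each graph meets $D(y)$ only once, because the product of the two Lipschitz constants is less than $1$. For $|w|\le\rho$, we thus have an injective holonomy
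$$\pi_w:D(y)\cap Z\to F+w.$$
It moves points by at most $CL^2\rho\le Cr^{1+9\alpha/10}$. Its image lies in $\mathcal B$, which is saturated by stable manifolds. By (4) and Lemma 1(c), the logarithm of its Jacobian is
$$\sum_{n\ge0}\Big(\varphi\big(\hat T^n(z,E^u_z)\big)-\varphi\big(\hat T^n(\pi_wz,F)\big)\Big)=O(L^qr^{1-\alpha/10})=O(r^{1/2}).$$

So the image has at least $1-Cr^{1/2}$ times the volume of a Euclidean $k$-ball of radius $r$. It is contained in the ball of radius $r(1+Cr^{9\alpha/10})$ about $w$ in $F+w$. Consequently, it misses at most a fraction $Cr^{9\alpha/10}$ of the slice $\{v+w:|v|\le r\}$. Integration over $w$ completes the proof. ∎

**Lemma 6.** *For every $\gamma>0$, there is $s_0>0$ such that $m(\mathcal B\cap B_s(x))\ge s^{d+\gamma}$ for all $x\in M$ and $0<s<s_0$.*

*Proof.* Put $s:=r^{1-2\alpha}$. We claim that for small $r$, every $x\in M$ satisfies ${\rm dist}(x,Y_r)\le s$.

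Suppose not, and choose $y\in Y_r$ with $d(x,y)<{\rm dist}(x,Y_r)+r^2$. As $M$ is connected, there is a minimizing geodesic from $y$ to $x$. Let $e$ be its initial unit vector, and put $x':=\exp_y(se)$. By the choice of $y$, no point within distance $s-r^2$ of $x'$ belongs to $Y_r$. For $|v|\le2r$, Taylor's formula gives
$$d(\exp_yv,x')\le s-\langle v,e\rangle+Cr^2/s.$$
Here $r^2/s=r^{1+2\alpha}=o(\rho)$. Hence the points $\exp_yv\in Q(y)$ with $\langle v,e\rangle\ge\rho/2$ lie outside $Y_r$.

These points make up a definite fraction of $Q(y)$. Indeed, when the box is rescaled to a product of unit balls, $\langle\cdot,e\rangle$ becomes a functional of norm at least $\rho$. On the other hand, Lemma 5 and $m(Q(y))\ge c\rho^d$ give
$$m(Q(y)\setminus Y_r)\le r^{\alpha/2}m(Q(y))+r^{2d}=o\big(m(Q(y))\big).$$
This contradiction proves the claim.

It follows that every ball $B_{3s}(x)$ contains a box $Q(y)$ with $y\in Y_r$. Therefore
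$$m(\mathcal B\cap B_{3s}(x))\ge c\rho^d=cs^{d(1+\alpha)/(1-2\alpha)}.$$
It remains to take $\alpha$ so small that this exponent is less than $d+\gamma$. ∎

We can now prove the main result.

**Theorem 1.** *Let $T$ be a $C^\infty$-diffeomorphism of a closed connected manifold $M$ that preserves a smooth volume $m$. Assume that every ergodic entropy-maximizing measure is hyperbolic. Then the following are equivalent:*

(i) *$h_{\rm top}(T)=h_{\rm res}(T)$.*

(ii) *For some $k$, we have $\frac1n\log\|\wedge^k{\rm D}T^n(x)\|\to h_{\rm res}(T)$ uniformly in $x\in M$.*

(iii) *The function $\Lambda$ is constant on $\mathcal M_T$.*

*If these conditions hold, then $m$ is the only entropy-maximizing measure, and $k$ can be taken to be its number of positive exponents. Moreover, $m$ is Bernoulli and has exponential decay of correlations for Hölder functions.*

*Proof.* By (5), condition (ii) implies (iii). Under (iii), Pesin's formula gives $h_m(T)=\Lambda(m)=H$. Hence (i) holds and $m$ maximizes entropy.

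Assume (i), and let $\mu$, $k$ and $\mathcal B$ be as above. Choose $R>0$ such that $x\mapsto\|\wedge^k{\rm D}T^n(x)\|$ is $e^{Rn}$-Lipschitz for every $n\ge1$. Given $\gamma>0$, take $p$ with $p\gamma>(d+1)R$. For large $n$, Lemma 6 shows that every ball of radius $e^{-Rn}$ has $\mu$-measure at least $e^{-(d+1)Rn}$. By Lemma 4,
$$\mu\{S_n\varphi\le-\gamma n\}\le C_pe^{-p\gamma n}.$$
So for large $n$, every such ball contains a point with $S_n\varphi>-\gamma n$. It follows that
$$\|\wedge^k{\rm D}T^n(x)\|\ge e^{(H-\gamma)n}-1\quad\text{for all }x\in M.$$
Together with (5), this proves (ii).

Suppose that $\mu'\neq\mu$ is another ergodic entropy-maximizing measure. Its basin is disjoint from $\mathcal B$. Lemma 5, applied to $\mu'$ with $\alpha=1/4$, gives boxes $Q$ of arbitrarily small size $r$ with
$$m(Q\cap\mathcal B)\le r^{1/8}m(Q).$$
Such a box contains at least $c\rho^{-d}m(Q)$ disjoint balls of radius $\rho/4$, where $\rho=r^{5/4}$. Lemma 6, applied to $\mu$ with $\gamma=1/20$, then yields
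$$m(Q\cap\mathcal B)\ge cr^{1/16}m(Q).$$
This is a contradiction for small $r$. Thus $\mu$ is the only entropy-maximizing measure, and $m=\mu$.

Every power $T^j$, $j\ge1$, satisfies (A) and (i). Hence $m$ is ergodic for all these powers, and therefore Bernoulli.

Finally, take $\mathcal C$ as in the proof of Lemma 4, and let $P$ and $\psi$ be given by Lemma 3 for an arbitrarily small $\varepsilon$. By (7), $P$ projects to a $(\chi/2,3\varepsilon)$-Pesin block. Let $\nu_j$ be ergodic with $h_{\nu_j}(T)\to H$. Then $\Lambda(\nu_j)\to H$, so the unstable lifts $\hat\nu_j$ accumulate only on $\mathcal C$. By Lemma 3(a) and (b), $\hat\nu_j(P)>1/2$ for large $j$. Hence $T$ is strongly positively recurrent, and Section 2.4 gives exponential decay of correlations. ∎

Under (A), the inequality $h_{\rm top}<h_{\rm res}$ can therefore be certified by two periodic orbits with different values of $\Lambda$. It also follows from the existence of an invariant set of intermediate volume, such as a family of KAM tori.

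**Corollary 1.** *Assume (A) with $d=3$, and let $h_{\rm top}(T)=h_{\rm res}(T)$. Then $T$ or $T^{-1}$ has a dominated splitting on all of $M$ whose dominating bundle is a uniformly expanded line field.*

*Proof.* Since $T$ preserves volume, $T^{-1}$ has the same function $\Lambda$ and satisfies the same assumptions. So we may suppose that $k=1$. The ratio of the second to the first singular value of ${\rm D}T^n(x)$ is
$$\|\wedge^2{\rm D}T^n(x)\|/\|{\rm D}T^n(x)\|^2\le e^{-nH+o(n)},$$
uniformly in $x$. By [4], uniform exponential decay of this ratio implies a dominated splitting with a dominating line field. This field is expanded at the rate of $\|{\rm D}T^n\|$, which is $H>0$. ∎

### 4.3. Dissipative systems

We return to a general trapping region $K$.

**Theorem 2.** *Let $T$ be a $C^\infty$-diffeomorphism with a trapping region $K$ on which $H=h_{\rm res}(T)>0$. Assume that every ergodic $\nu\in\mathcal M_T$ with $\Lambda(\nu)=H$ is hyperbolic. Then $h_{\rm top}(T)=h_{\rm res}(T)$ if and only if $K$ contains a hyperbolic attractor all of whose invariant measures satisfy $\Lambda=H$.*

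*Proof.* Such an attractor carries a measure of entropy $H$, which proves one direction.

Conversely, let $\mu$ be ergodic with $h_\mu(T)=H$. Then $\Lambda(\mu)=H$ and $\mu$ is an SRB measure. Apply Lemma 3 to the set $\mathcal C$ of all invariant measures on $\hat X$ with $\int\varphi=0$. Then apply Lemma 2 to the unstable lift $\hat\mu$.

Suppose that $\hat\mu(P_n)>0$ for infinitely many $n$. For these $n$, pick $\xi_n\in P_n$ with $|S_n\varphi(\xi_n)|\le C$. Any limit of the empirical measures of these orbit segments belongs to $\mathcal C$ and satisfies $\int\psi\ge1/2$. This contradicts Lemma 3(a). So the return time to $P$ is essentially bounded.

It follows that ${\rm supp}\,\hat\mu$ lies in finitely many iterates of $P$. All its points are therefore regular with a common constant, and (7) shows that $\Omega:={\rm supp}\,\mu$ is uniformly hyperbolic. Furthermore, $u$ is essentially bounded. By continuity, $|S_n\varphi|\le C$ on ${\rm supp}\,\hat\mu$, so every invariant measure on $\Omega$ has $\Lambda=H$.

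The set $\Omega$ is transitive because $\mu$ is ergodic. Since the densities (3) are positive, $\Omega$ contains the local unstable manifolds of almost all of its points. By continuity, it contains those of all its points. The local stable manifolds through these discs fill a neighborhood of $\Omega$, so $\Omega$ is an attractor. ∎

For surface maps that do not expand area, the assumption on the exponents is automatic.

**Corollary 2.**

(a) *Let $T$ be a $C^\infty$-diffeomorphism of $\mathbb R^2$ with $|\det{\rm D}T|<1$ everywhere. On every trapping region with $h_{\rm res}(T)>0$, we have $h_{\rm top}(T)<h_{\rm res}(T)$.*

(b) *An area-preserving $C^\infty$-diffeomorphism of a closed connected surface satisfies $h_{\rm top}=h_{\rm res}>0$ if and only if it is $C^1$-conjugate to a hyperbolic automorphism of $\mathbb T^2$.*

*Proof.* In both cases, an ergodic measure with $\Lambda=H>0$ has one exponent equal to $H$ and one at most $-H$. So Theorem 2 applies, and equality of the entropies gives a hyperbolic attractor $\Omega$ with one-dimensional unstable leaves.

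In (a), $\Omega$ separates the plane, as is known from Plykin's work [20]. Indeed, otherwise $E^u$ would extend to a continuous line field on a finite disjoint union of discs containing $\Omega$. An unstable leaf is bounded and infinitely long, so it meets some short transversal twice. This produces a simple closed curve along which the line field has nonzero index, which is impossible in a disc. Now the union of the bounded components of $\mathbb R^2\setminus\Omega$ is invariant and has finite positive area. This contradicts $|\det{\rm D}T|<1$.

In (b), let $U$ be as in the definition of an attractor. The open set $U\setminus T({\rm cl}\,U)$ has zero area, so it is empty. Hence $U$ is closed and $\Omega=U=M$. Thus $T$ is Anosov, and $M=\mathbb T^2$ by [8]. For area-preserving Anosov diffeomorphisms of $\mathbb T^2$, the equivalence is proved in [11, Sec. 4]. ∎

### 4.4. Examples

The first example shows that zero exponents have to be excluded in Theorem 1.

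**Example 1.** Let $g^t$ be the geodesic flow on the unit tangent bundle $N$ of a closed surface of curvature $-1$. Let $\tau:S^1\to[0,1]$ be smooth and onto. The map $T(x,y):=(g^{\tau(y)}x,y)$ preserves volume on $N\times S^1$. Each ergodic measure lives on a fiber $N\times\{y\}$ and has exponents $\tau(y),0,0,-\tau(y)$. Hence $h_{\rm top}=h_{\rm res}=1$, while $\Lambda$ takes every value in $[0,1]$.

The second example shows that the invariant volume in Theorem 1 cannot be replaced by topological mixing, even on surfaces. It also shows that in Theorem 2, hyperbolicity of the entropy-maximizing measures would not suffice.

**Example 2.** We start from an almost Anosov map, cf. [9]. Near the origin, write the Cat Map as $A(x,y)=(\lambda x,y/\lambda)$ with $\lambda>1$. Choose smooth functions $b$ and $g$ of small support as follows. The function $b$ is even, $0\le b\le1$, and $b=1$ exactly at $0$. The function $g$ is odd, $-1/(\lambda-1)<g'\le1$, and $g'=1$ exactly at $0$. Define a diffeomorphism of $\mathbb T^2$ by
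$$T_0(x,y):=\big(\lambda x,\ y/\lambda+(1-1/\lambda)b(x)g(y)\big)$$
near the origin and by $T_0:=A$ elsewhere.

The map $T_0$ preserves the stable foliation of $A$, with transverse expansion $\lambda$. Its derivative along the leaves lies in $(0,1]$ and equals $1$ only at the origin. Hence $\Lambda\equiv\log\lambda$. In the universal cover, points on different leaves separate without bound in forward time, and distinct points on one leaf do so in backward time. So the Franks semiconjugacy [8] to $A$ is injective. Therefore $T_0$ is mixing and $h_{\rm top}=h_{\rm res}=\log\lambda$. Being mixing and not Anosov, it has no hyperbolic attractor.

Next we blow up the origin. In polar coordinates, $T_0(r,\theta)=(rG(r,\theta),\Theta(r,\theta))$, where $G>0$ and $\Theta$ are smooth up to $r=0$. Since $T_0$ is odd, $G$ and $\Theta-\theta$ are $\pi$-periodic in $\theta$. Replace a small disc by the Möbius band $\{(t,\theta)\}/(t,\theta)\sim(-t,\theta+\pi)$, glued in through $r=t^2$ for $t>0$. The formula
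$$T(t,\theta):=\Big(t\sqrt{G(t^2,\theta)},\ \Theta(t^2,\theta)\Big)$$
extends $T_0$ to a mixing $C^\infty$-diffeomorphism of the new closed surface.

On the core circle, $T$ acts as the projectivization of ${\rm diag}(\lambda,1)$. The ergodic measures there are given by two fixed points, with multipliers $(\sqrt\lambda,1/\lambda)$ and $(1,\lambda)$. All other ergodic measures come from $T_0$ and keep their exponents and entropy. Thus $h_{\rm top}(T)=h_{\rm res}(T)=\log\lambda$, although $\Lambda=\frac12\log\lambda$ at one fixed point. For both $T_0$ and $T$, the entropy-maximizing measures are hyperbolic by Ruelle's inequality.

The last example shows that the systems of Theorem 1 need not be Anosov when $d\ge3$. See [16] for related constructions.

**Example 3.** Let $A\in{\rm SL}(3,\mathbb Z)$ have two non-real eigenvalues of modulus $\sigma>1$. Choose a flat metric in which $A$ acts on its unstable plane $E$ as $\sigma$ times a rotation. Near the origin of $\mathbb T^3$, use coordinates $(v,s)$ along $E$ and the stable line. Consider the twist
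$$g(v,s):=\big(v_0+R_{b(s)\vartheta(|v-v_0|)}(v-v_0),\ s\big).$$
Here $R_t$ is the rotation by $t$, $b$ is as in Example 2, and $\vartheta$ is smooth with compact support in $(0,\infty)$. At radius $r=|v-v_0|$, the derivative of $g$ on $E$ is a rotation composed with a shear of strength $b(s)r\vartheta'(r)$.

Choose $\vartheta$ so that $|r\vartheta'(r)|$ is maximal at a single radius $r_0$, where the shear has norm $\sigma$. The value $\vartheta(r_0)$ can still be prescribed freely, and rescaling $r$ makes the support as small as we like. Fix $e\in E$ with $|e|=r_0$. Choose $\vartheta(r_0)$ so that $A\,{\rm D}g(v_0+e,0)$ is symmetric and positive on $E$. Its eigenvalues on $E$ are then $\sigma^2$ and $1$. Finally, choose $v_0$ to solve $A(v_0+R_{\vartheta(r_0)}e)=v_0+e$.

The map $T:=A\circ g$ preserves volume. It has a fixed point with eigenvalue $1$, so it is not Anosov. It preserves the plane field $E$, with Jacobian $\sigma^2$ on $E$ and multiplier $\sigma^{-2}$ on the quotient. No vector of $E$ is contracted, and therefore $\Lambda\equiv2\log\sigma$.

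Outside the circle $\Sigma=\{|v-v_0|=r_0,\ s=0\}$, all nonzero vectors of $E$ are strictly expanded. So a non-hyperbolic ergodic measure lives on $\Sigma\cap T(\Sigma)$. This set is finite, since the two circles have different radii, and such a measure has zero entropy. Thus $T$ satisfies (A) and the conditions of Theorem 1.

## 5. Concluding remarks

For volume-preserving $C^\infty$-diffeomorphisms of closed connected manifolds whose entropy-maximizing measures are hyperbolic, we have determined when robust estimation needs no more capacity than ordinary estimation. This happens exactly when the rate of unstable volume growth is the same along every orbit, and it forces the volume to be ergodic. For area-contracting $C^\infty$-diffeomorphisms of the plane, robust estimation is strictly more expensive on every trapping region where the restoration entropy is positive.

Our results do not cover flows, finite smoothness, or entropy-maximizing measures with zero exponents. By Example 1, any extension to the last case needs a different conclusion or an additional assumption. We also do not know whether the stable and unstable bundles of the volume in Theorem 1 always extend continuously to $M$.

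## References

1. G. Atkinson, Recurrence of co-cycles and random walks. *J. London Math. Soc.* (2) 13 (1976).
2. L. Barreira, Ya. Pesin, *Nonuniform Hyperbolicity*. Cambridge University Press, 2007.
3. J. Bochi, E. Garibaldi, Extremal norms for fiber-bunched cocycles. arXiv:1808.02804.
4. J. Bochi, N. Gourmelon, Some characterizations of domination. *Math. Z.* 263 (2009).
5. R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Lecture Notes in Math. 470, Springer, 1975.
6. J. Buzzi, S. Crovisier, T. Fisher, The entropy of $C^1$-diffeomorphisms without a dominated splitting. arXiv:1606.01765.
7. J. Buzzi, S. Crovisier, O. Sarig, Strong positive recurrence and exponential mixing for diffeomorphisms. arXiv:2501.07455.
8. J. Franks, Anosov diffeomorphisms. *Proc. Sympos. Pure Math.* 14, AMS, 1970.
9. H. Hu, L.-S. Young, Nonexistence of SBR measures for some diffeomorphisms that are "almost Anosov". *Ergodic Theory Dynam. Systems* 15 (1995).
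10. A. Katok, Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS* 51 (1980).
11. C. Kawan, On the relation between topological entropy and restoration entropy. arXiv:1811.11607.
12. O. Kozlovski, An integral formula for topological entropy of $C^\infty$ maps. *Ergodic Theory Dynam. Systems* 18 (1998).
13. F. Ledrappier, L.-S. Young, The metric entropy of diffeomorphisms, Part I. *Ann. of Math.* 122 (1985).
14. A. Matveev, A. Pogromsky, Observation of nonlinear systems via finite capacity channels: constructive data rate limits. *Automatica* 70 (2016).
15. A. Matveev, A. Pogromsky, Observation of nonlinear systems via finite capacity channels, Part II: restoration entropy and its estimates. *Automatica* 103 (2019).
16. F. Micena, R. Moore, J. Rodriguez Hertz, R. Ures, Measures of maximal entropy that are SRB. arXiv:2404.05645.
17. M. Misiurewicz, A short proof of the variational principle for a $\mathbb Z_+^N$ action on a compact space. *Astérisque* 40 (1976).
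18. I. D. Morris, A sufficient condition for the subordination principle in ergodic optimization. *Bull. London Math. Soc.* 39 (2007).
19. S. Newhouse, Continuity properties of entropy. *Ann. of Math.* 129 (1989).
20. R. V. Plykin, Sources and sinks of A-diffeomorphisms of surfaces. *Math. USSR-Sb.* 23 (1974).
21. D. Ruelle, An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* 9 (1978).
22. A. V. Savkin, Analysis and synthesis of networked control systems: topological entropy, observability, robustness and optimal control. *Automatica* 42 (2006).
23. Ya. G. Sinai, N. I. Chernov, Ergodic properties of certain systems of two-dimensional discs and three-dimensional balls. *Russian Math. Surveys* 42 (1987).
24. R. Ures, Intrinsic ergodicity of partially hyperbolic diffeomorphisms with a hyperbolic linear part. *Proc. Amer. Math. Soc.* 140 (2012).
25. Y. Yomdin, Volume growth and entropy. *Israel J. Math.* 57 (1987).
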